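# Strategyproof Linear Classification: A Resilience Bound in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers are often trained on data supplied by agents who care how their own examples are classified. Such agents may misreport labels unless the learning algorithm is strategyproof. For linear classification with $n$ agents holding at most $k$ examples each, Meir, Procaccia, and Rosenschein (2010) gave a strategyproof algorithm with approximation ratio $O(k^2)$ on the real line. They left open whether a ratio independent of $n$ is possible in higher dimensions.

In this paper, we show that it is. We regard the errors of the best classifier as tampered examples and bound the damage that each one causes. We prove that random serial dictatorship has ratio $O(dk\log 2k)$ in $\mathbb R^d$, and at most $16k+1$ on the line, with no assumption on the data. Every universally strategyproof algorithm has ratio $\Omega(k)$. Explicit attacks show that neither the factor $d$ nor the logarithm can be removed from the analysis.

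## 1 Introduction

Training data frequently comes from parties with a stake in the trained model. Hospitals pool records to build a detector that each then uses on its own patients. Building operators pool measurements to learn a shared control rule. Each party wants the classifier to be accurate on its own examples, and it may gain by mislabeling some of them. The training data is then tampered with even though no system has been broken into.

A *strategyproof* algorithm removes this incentive. Its price is measured by the *approximation ratio*, which compares its expected number of errors with that of the best classifier. The ratio is well understood when there are only two classifiers, or when all agents label the same feature vectors [3, 4].

Much less is known for linear classifiers when the agents hold different feature vectors. Meir, Procaccia, and Rosenschein [2] proved lower bounds that grow with the amount of data per agent. They also proposed letting the agents restrict the classifier one at a time in random order. Their guarantee does not depend on the number of agents, but it covers only one feature. To our knowledge, no such guarantee has been proved for any dimension $d\ge2$.

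This problem is related to the work of Park, Weimer, and Lee [1] on training data attacks. They model a data set as a separable one in which an unknown number of examples were tampered with, and they observe that ordinary errors can be treated in the same way. They obtain resilience by imposing hard constraints that the clean classifier satisfies.

Their majority constraint pools the data of all sources, whereas random serial dictatorship imposes one constraint per agent. The clean classifier can then become infeasible, and the main step is to charge this event to a single tampered example. Our lower bound borrows their placement of three clusters on a line and, like one of their attacks, stacks opposite labels at one location.

This work makes three contributions:

1. It proves an $O(dk\log 2k)$ approximation ratio for strategyproof linear classification in $\mathbb R^d$, for any number of agents.
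2. It determines the best ratio of universally strategyproof algorithms up to a constant factor on the line, and up to a factor $O(\log 2k)$ in each fixed dimension.
3. It gives attacks showing that the analysis is tight in $d$ for each fixed $k$, and tight in $k$ for each fixed $d\ge3$.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the problem. Section 5 states the lower bounds, and Section 6 presents the algorithm and its guarantees. Section 7 studies concrete attacks, and Section 8 concludes. Complete proofs are in the appendix.

## 2 Related Work

This section covers strategyproof learning (Section 2.1) and the sources of our techniques (Section 2.2). No proof below relies on a result quoted here.

### 2.1 Strategyproof Learning

Dekel, Fischer, and Procaccia [5] studied incentives in regression. For least squares with one example per agent, a question of Chen et al. [6] on the best ratio was recently answered by Huang et al. [7]. These results concern real labels and convex losses, and they do not cover the 0-1 loss. Table 1 lists the randomized guarantees for classification.

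| classifiers | feature vectors | ratio | source |
|---|---|---|---|
| two classifiers | arbitrary | $2$ | [3] |
| any class | shared by all agents | $3-2/n$ | [3, 4] |
| linear, $d=1$ | not shared | $O(k^2)$ | [2] |
| linear, $d=1$ | arbitrary | $16k+1$ | Theorem 3 |
| linear, any $d$ | arbitrary | $O(dk\log 2k)$ | Theorem 2 |

*Table 1: Approximation ratios for strategyproof classification.*

The closest work is [2]. The algorithm that we analyze is random serial dictatorship [8], a form of their Iterative Random Dictator. Our contribution is its analysis.

The idea of deriving lower bounds from dictatorship is also in [2], and it goes back to the theorems of Gibbard [9] and Hylland (see [10]). We give a direct quantitative proof so that the upper and lower bounds refer to the same model.

### 2.2 Learning with Violated Constraints

The algorithm of [1] tolerates tampering with any minority of each class, but incentives are not considered there.

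Lemma 1 below is the sampling argument of Clarkson and Shor [11], which Matoušek [12] applied to optimization with few violated constraints. Campi and Garatti [13] proved related generalization bounds for convex programs with discarded samples. Those bounds concern one sample size, whereas we must control all prefixes of a random order together. The configuration in Proposition 3 is the usual one for Gale's lemma [14].

## 3 Setup for Strategyproof Binary Classification

This section describes the classification problem (Section 3.1), the capabilities of the agents (Section 3.2), and the performance metric (Section 3.3). Data sets are multisets, and repeated examples count as distinct elements. We write $[n]=\{1,\dots,n\}$ and $\tilde x=(x,1)$.

| symbol | description |
|---|---|
| $n,\ k,\ d$ | number of agents, bound on examples per agent, dimension |
| $\mathcal L$ | set of linear classifiers |
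| $S_i$ | examples of agent $i$ |
| $c_i(h),\ c_I(h),\ c(h)$ | errors of $h$ on agent $i$, on a set $I$ of agents, and on all agents |
| $h^*,\ \alpha$ | a best classifier and its number of errors |
| $\hat h$ | output of the algorithm |

*Table 2: Notation.*

### 3.1 Binary Linear Classification

Agent $i\in[n]$ holds a multiset $S_i$ of at most $k$ examples $(x,y)\in\mathbb R^d\times\{-1,+1\}$. For $\theta\in\mathbb R^{d+1}$, the classifier $h_\theta\in\mathcal L$ predicts $+1$ if $\langle\theta,\tilde x\rangle>0$ and $-1$ otherwise. The cost $c_i(h)$ is the number of examples in $S_i$ that $h$ misclassifies. We do not assume that any $S_i$ is separable.

On a finite set of feature vectors, every linear classifier agrees with some $h_\theta$ that has $|\langle\theta,\tilde x\rangle|\ge1$ throughout the set. To see this, lower the offset slightly and rescale.

### 3.2 Agent Capabilities

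Feature vectors are public and labels are private. An agent knows the algorithm and the other reports, and it may report any labels for its own examples.

**Definition 1 (strategyproofness).** An algorithm is *strategyproof in expectation* if no agent can lower its expected true cost by misreporting, whatever the others report. It is *universally strategyproof* if it is a distribution over deterministic algorithms with this property.

### 3.3 Performance Metric

**Definition 2 (approximation ratio).** An algorithm has ratio $\rho$ if $\mathbb E\,c(\hat h)\le\rho\alpha$ on every data set, where $\alpha=c(h^*)=\min_h c(h)$.

This is a resilience bound in the sense of [1], with errors counted in total and in expectation. A data set with optimum $\alpha$ arises from a separable one by tampering with $\alpha$ examples. The errors of any classifier on the two data sets differ by at most $\alpha$. Hence, up to an additive $1$, the ratio is the worst expected number of errors on the clean data per tampered example. We call the examples misclassified by $h^*$ *tampered*.

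## 4 Problem Formulation

If a fixed agent chooses first, one tampered example can cause errors for every other agent. The question is whether this growth with $n$ can be avoided.

**Problem (strategyproof linear classification [2]).** Given $d$ and $k$, is there a strategyproof algorithm with outputs in $\mathcal L$ whose ratio is bounded independently of $n$? If so, how must the ratio depend on $k$?

The algorithm is not told $\alpha$. In particular, it must make no errors on separable data. When $\alpha=1$, its expected number of errors must stay bounded however large the data set is.

## 5 Limits of Strategyproof Linear Classification

We first state what no algorithm can achieve.

**Theorem 1.** *Let $d\ge1$ and $n=2$.*

*(i) For $k\ge12$, every universally strategyproof algorithm has ratio at least $(k-7)/16$.*

*(ii) For $k\ge96$, every algorithm that is strategyproof in expectation has ratio at least $\lfloor\sqrt{k/6}\rfloor/544$.*

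*Proof sketch.* We use three collinear clusters, with each outer cluster owned mostly by a different agent. A small ratio gives each agent control over its own outer cluster. Overlapping labels then produce preferences under which the two controls conflict. See Section A.2.1. ∎

In particular, minimizing the pooled 0-1 loss is not strategyproof for large $k$, since it has ratio $1$.

## 6 Resilient Strategyproof Linear Classification

*Random serial dictatorship* (RSD) starts with the feasible set $F=\mathcal L$ and visits the agents in uniformly random order. At the turn of agent $i$, it imposes the constraint

$$F\leftarrow\Big\{h\in F:\ c_i(h)=\min_{g\in F}c_i(g)\Big\}.$$

It outputs any member of the final set. Equivalently, it minimizes the vector of the agents' costs lexicographically.

### 6.1 Strategyproofness of Random Serial Dictatorship

The following fact is standard.

**Proposition 1.** *RSD is universally strategyproof, even if agents can also misreport their feature vectors and their number of examples.*

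*Proof.* Fix the order. The set $F$ just before the turn of agent $i$ does not depend on the report of $i$, and it contains the output. A truthful report gives $i$ its least cost over $F$. ∎

### 6.2 Resilience of Random Serial Dictatorship

The main result answers the problem of Section 4 in every dimension.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n,k,d\ge1$ and every data set, RSD satisfies*

$$\mathbb E\,c(\hat h)\le C\,d\,k\ln(2k)\cdot\alpha .$$

*Proof sketch.* Give the agents independent uniform arrival times in $[0,1]$. An agent $j$ can make $h^*$ infeasible only by securing a cost $\ell<c_j(h^*)$, and there are exactly $\alpha$ such pairs $(j,\ell)$. After that, the run coincides with an auxiliary run that does not depend on the arrival time of $j$.

If the auxiliary run ends with $R$ errors, we show that these errors begin to appear by a time of order $dk\ln(2k)/R$. Agent $j$ must arrive before then. The probability of this cancels the factor $R$. See Section A.2.2. ∎

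The logarithm is not needed on the line.

**Theorem 3.** *For $d=1$, RSD has ratio at most $16k+1$.*

*Proof sketch.* We group the classifiers by their distance from $h^*$ on a dyadic scale. A group can contain the output only if an owner of a tampered example at that scale precedes many other agents. See Section A.2.3. ∎

By Theorem 1, the best universally strategyproof ratio is therefore $\Theta(k)$ on the line. In each fixed dimension it lies between $\Omega(k)$ and $O(k\log 2k)$.

The proof of Theorem 2 also applies to Boolean conjunctions, the other class considered in [2].

**Proposition 2.** *On any finite class $\mathcal H$, RSD has ratio $O(k\ln(2|\mathcal H|))$. For conjunctions over $d$ variables, the ratio is $O(dk)$.*

*Proof sketch.* A union bound replaces the geometric part of the argument. See Section A.2.4. ∎

## 7 Case Study

This section tests the bound of Theorem 2 against explicit attacks. The evaluation is analytical.

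**Point attack.** A single tampered example is placed in the middle of the clean data. Its owner prevails whenever it is among the first $d+1$ agents.

**Proposition 3.** *For all $d,k\ge1$, the ratio of RSD is at least $(d+1)k/4$.*

**Layered attack.** One agent holds many tampered examples. They give it many cost levels, and many separate ways to reach each level. The other agents must block every one of these ways.

**Proposition 4.** *For $d\ge3$ and $k\ge6$, the ratio of RSD is at least $k(\ln\lfloor k/2\rfloor-1)/4$.*

The proofs are in Sections A.2.5 and A.2.6. Thus the ratio of RSD is $\Theta(d)$ for each fixed $k$, and $\Theta(k\log k)$ for each fixed $d\ge3$.

**Comparison with VC bounds.** Theorem 2 does not follow from finite VC dimension. On points $x_0,\dots,x_L$, let $h_0$ be negative everywhere. For $s\in[L]$, let $h_s$ be positive exactly on $x_0$ and $x_s$. This class has VC dimension one.

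Let one agent hold $(x_0,+1)$, and for each $s$ let a group of $m$ agents hold $(x_s,-1)$. Then $\alpha=1$. Suppose that the first agent arrives before time $(\ln L)/m$. For large $m$, with probability at least $1/2$ some group has no earlier member, and RSD then makes $m$ errors. The ratio is therefore at least $(\ln L)/2$, which is unbounded.

## 8 Conclusions

Linear classifiers can be learned from self-interested agents, in any dimension, with an approximation ratio that does not depend on the number of agents. The proof treats errors as attacks and charges the loss of the clean classifier to one tampered example.

**Remaining gaps.** Propositions 3 and 4 concern RSD only. We do not know whether another strategyproof algorithm avoids the factor $d$ or the logarithm. For algorithms that are only strategyproof in expectation, our lower bound is $\Omega(\sqrt k)$ and does not match the upper bound.

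**Future work.** We have not optimized constants or running time. It would also be useful to bound the error on each class in terms of separate tampering budgets for the two classes, as in [1].

## Appendix A: Proofs of Lemmas, Propositions, and Theorems

We generate the random order by giving each agent $i$ an independent uniform arrival time $t_i\in[0,1]$. Let $I_t$ be the set of agents that have arrived by time $t$. Put $p=d+1$ and $\Lambda=p\ln(2k)$, so that $\Lambda>1$.

An *anchored run* is specified by a multiset $S_0$ of at most $k$ examples and an integer $\ell$ such that

$$G_0=\{h:\ h\text{ makes at most }\ell\text{ errors on }S_0\}$$

is nonempty. It is RSD started from $G_0$. The examples in $S_0$ belong to no agent of the run. Ordinary RSD is the case $S_0=\emptyset$, $\ell=0$.

Let $G_t$ be the feasible set at time $t$. It consists of the members of $G_0$ whose costs on $I_t$, listed in order of arrival, are lexicographically least. Define

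$$m(t)=c_{I_t}(h)\quad(h\in G_t),\qquad R=m(1),\qquad Z=\sup_{0\le t\le1}\Big(\frac{tR}{8}-m(t)\Big).$$

The value $m(t)$ does not depend on the choice of $h\in G_t$. The sets $G_t$ decrease, so $m$ is nondecreasing. Taking $t=0$ shows that $Z\ge0$ almost surely.

### A.1 Lemmas

For a finite multiset $S$ of examples, the *error set* of a classifier is the set of elements of $S$ that it misclassifies. Let $\mathcal E(S)$ be the family of inclusion-minimal error sets of linear classifiers.

**Lemma 1.** *For every $S$ and every $\lambda>0$,*

$$\sum_{E\in\mathcal E(S)}e^{-\lambda|E|}\le(1+1/\lambda)^p .$$

*Proof.* For separable $T\subseteq S$, let $\theta(T)$ be the unique vector of least Euclidean norm with $y\langle\theta,\tilde x\rangle\ge1$ for all $(x,y)\in T$. For $E\in\mathcal E(S)$, put $\theta_E=\theta(S\setminus E)$. By minimality of $E$, every element of $E$ violates its inequality at $\theta_E$. Hence $\theta_E$ determines $E$.

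By the optimality conditions, $\theta_E$ is a nonnegative combination of the vectors $y\tilde x$ of tight inequalities. By Carathéodory's theorem for cones, at most $p$ of them suffice. Let $T_E\subseteq S\setminus E$ be the corresponding examples. The same optimality conditions give $\theta(T)=\theta_E$ whenever $T_E\subseteq T\subseteq S\setminus E$.

Form $T$ by keeping each element of $S$ independently with probability $r=1-e^{-\lambda}\ge\lambda/(1+\lambda)$. The events $\{T_E\subseteq T\subseteq S\setminus E\}$ are pairwise disjoint, and the event for $E$ has probability at least $r^pe^{-\lambda|E|}$. Summing over $E$ proves the claim. ∎

**Lemma 2.** *In an anchored run over $\mathcal L$, write $M_q=m(2^{-q})$. For every integer $q\ge0$ and every $\tau\ge0$,*

$$\Pr\big[\,2^{-q-1}R-M_q>480k(\Lambda+\tau)\,\big]\le e^{-\tau}.$$

*Proof.* **(One halving.)** Fix $i\ge0$ and $\varepsilon\in(0,1]$. Put $t=2^{-i}$ and condition on the set $I_t$. Each agent of $I_t$ then lies in $I_{t/2}$ independently with probability $1/2$. Let $S$ consist of $S_0$ and the examples of the agents in $I_t$. For $E\in\mathcal E(S)$, put

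$$N_E=\sum_{a\in I_t}|E\cap S_a|,\qquad N'_E=\sum_{a\in I_{t/2}}|E\cap S_a|.$$

We claim that some $E\in\mathcal E(S)$ has $N_E=M_i$ and $N'_E=M_{i+1}$. Take $h\in G_t$, and take a classifier $h'$ whose error set $E\in\mathcal E(S)$ is contained in that of $h$. Then $h'\in G_0$, and $h'$ costs no agent of $I_t$ more than $h$ does. Hence $h'\in G_t\subseteq G_{t/2}$, which proves the claim.

For a fixed $E$, the quantity $N_E-2N'_E$ is a sum of the numbers $|E\cap S_a|\le k$ with independent uniform signs. Using $\cosh u\le e^{u^2/2}$ and then $|E|\le N_E+k$, we get

$$\mathbb E\exp\Big(\frac\varepsilon k\big((1-\varepsilon)N_E-2N'_E\big)\Big)\le e^{-\varepsilon^2N_E/(2k)}\le e^{1/2}\,e^{-\varepsilon^2|E|/(2k)}.$$

Sum over $E$ with Lemma 1 and apply Markov's inequality. For any $\tau'\ge0$, with probability at least $1-e^{-\tau'}$,

$$(1-\varepsilon)M_i-2M_{i+1}\le\frac k\varepsilon\Big(p\ln\Big(1+\frac{2k}{\varepsilon^2}\Big)+\frac12+\tau'\Big).\tag{1}$$

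**(Repeated halving.)** The case $q=0$ is trivial. Otherwise, for each $s\in[q]$ apply (1) with

$$i=q-s,\qquad \varepsilon=\varepsilon_s=\tfrac14(2/3)^s,\qquad \tau'=\tau+s.$$

All these inequalities hold except with probability at most $\sum_{s\ge1}e^{-\tau-s}\le e^{-\tau}$.

Since $\ln(1+2k/\varepsilon_s^2)\le6\ln(2k)+s$ and $p\le2\Lambda$, the bracket in (1) is at most $10s(\Lambda+\tau)$. Put $V_s=2^{-s}M_{q-s}$. Multiplying (1) by $2^{-s}$ gives

$$V_{s-1}\ge(1-\varepsilon_s)V_s-40k\,s(3/4)^s(\Lambda+\tau).$$

We have $V_0=M_q$ and $V_q=2^{-q}R$. Also $\prod_s(1-\varepsilon_s)\ge1-\sum_s\varepsilon_s\ge1/2$ and $\sum_{s\ge1}s(3/4)^s=12$. Iterating yields $M_q\ge2^{-q-1}R-480k(\Lambda+\tau)$. ∎

**Lemma 3.** *Every anchored run over $\mathcal L$ satisfies $\mathbb EZ\le7200k\Lambda$.*

*Proof.* Let $g\in G_0$ minimize the total cost of the agents of the run, and let $\nu$ be this cost. If $\nu=0$, then $R=Z=0$. Otherwise put $q_0=\lceil\log_2\nu\rceil$ and $A=480k$, and define

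$$X=\sum_{q\ge0}\max\Big\{0,\ \frac{2^{-q-1}R-M_q}{A}-\Lambda-|q-q_0|\Big\}.$$

By Lemma 2, the $q$th term has expectation at most $e^{-|q-q_0|}$. Hence $\mathbb EX\le3$. For all $q$,

$$2^{-q-1}R-M_q\le A(\Lambda+X+|q-q_0|).\tag{2}$$

Let $D_q=2^{-q-2}R-M_q$. If $2^{-q}\le t<2^{-q+1}$, then $tR/8-m(t)\le D_q$. It therefore suffices to bound all the $D_q$.

First let $q<q_0$, and put $s=q_0-q$. Since $R\ge\nu>2^{q_0-1}$, we have $2^{-q-2}R\ge2^{s-3}$. Subtracting this from (2) gives

$$D_q\le A(\Lambda+X)+As-2^{s-3}\le A\big(\Lambda+X+\log_2(8A)\big).$$

The last step uses $2^u\ge u$ with $u=s-\log_2(8A)$.

Next let $q\ge q_0$. Let $Q$ be the least index at least $q_0$ with $M_Q=0$. If no agent on which $g$ errs has arrived by time $2^{-q}$, then $M_q=0$. Thus $\Pr[M_q>0]\le2^{-q}\nu$, and

$$\mathbb E(Q-q_0)\le\sum_{q\ge q_0}2^{-q}\nu\le2.$$

For $q\ge Q$ we have $D_q\le D_Q$. So (2) gives $D_q\le A(\Lambda+X+Q-q_0)$ for every $q\ge q_0$.

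Combining the two ranges,

$$\mathbb EZ\le A\big(\Lambda+5+\log_2(3840k)\big)\le15A\Lambda,$$

where we used $\log_2(3840k)\le12\log_2(2k)\le9\Lambda$. ∎

**Lemma 4.** *Consider any class of classifiers. If every anchored run satisfies $\mathbb EZ\le\zeta$, then RSD has ratio at most $17+16\zeta$.*

*Proof.* If $\alpha=0$, then $h^*$ stays feasible and the output has cost zero. Let $\alpha\ge1$, and put $t_0=1/\alpha$. Let $\sigma$ be the time at which $h^*$ leaves the feasible set, with $\sigma=\infty$ if it never does.

**(Late removal.)** Put $a=c_{I_{t_0}}(h^*)$, so that $\mathbb Ea=1$. If $\sigma>t_0$, then $m(t_0)=a$ in the ordinary run. The definition of $Z$ then gives $c(\hat h)=R\le8\alpha(Z+a)$. Hence

$$\mathbb E\big[c(\hat h)\,\mathbf 1\{\sigma>t_0\}\big]\le8\alpha(\zeta+1).\tag{3}$$

**(Early removal.)** For an agent $j$ and an integer $0\le\ell<c_j(h^*)$, let $\mathcal A_{j\ell}$ be the event that $\sigma=t_j\le t_0$ and $j$ secures cost $\ell$ at its turn. These events partition $\{\sigma\le t_0\}$. There are $\sum_jc_j(h^*)=\alpha$ of them.

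Fix a pair for which $\mathcal A_{j\ell}$ is possible. Consider the anchored run with $S_0=S_j$ and level $\ell$, on the agents other than $j$, with the same arrival times. Denote its quantities by $G'_t,m',R',Z'$. Put $a'=c_{I_{t_0}\setminus\{j\}}(h^*)$, so that $\mathbb Ea'\le1$. The triple $(R',Z',a')$ is independent of $t_j$.

Suppose that $\mathcal A_{j\ell}$ occurs, and let $F$ be the feasible set of the ordinary run just before the turn of $j$. Since $\min_Fc_j=\ell$, the feasible set just after this turn is $F\cap G'_0$, which is nonempty. The set $F$ consists of the lexicographic minimizers for the earlier agents over the whole class. Therefore $F\cap G'_0$ is also the set of such minimizers over $G'_0$. That is, $F\cap G'_0=G'_{t_j}$.

This has two consequences. First, the two runs agree from time $t_j$ on, so $c(\hat h)=\ell+R'$. Second, since $h^*\in F$,

$$m'(t_j)=c_{I_{t_j}\setminus\{j\}}(h^*)\le a'.$$

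By the definition of $Z'$, the event $\mathcal A_{j\ell}$ thus implies $t_jR'\le8(Z'+a')$. Integrating first over the independent uniform variable $t_j$,

$$\mathbb E\big[R'\,\mathbf 1_{\mathcal A_{j\ell}}\big]\le\mathbb E\big[R'\,\mathbf 1\{t_jR'\le8(Z'+a')\}\big]\le8\,\mathbb E(Z'+a')\le8(\zeta+1).$$

The events are disjoint and $\ell\le\alpha$. Summing over the pairs gives

$$\mathbb E\big[c(\hat h)\,\mathbf 1\{\sigma\le t_0\}\big]\le\alpha+8\alpha(\zeta+1).$$

Adding (3) completes the proof. ∎

### A.2 Proposition and Theorem Proofs

#### A.2.1 Theorem 1

*Proof.* Take three distinct collinear locations, numbered in order along their line. Encode a classifier by $z\in\{0,1\}^3$, where $z_u=1$ if it differs from the labeling $(+,-,+)$ at location $u$. The codes of linear classifiers are exactly

$$\mathcal Z=\{0,1\}^3\setminus\{000,111\}.$$

Let $2\le K\le H$ be integers with $4H+2K\le k$. Agent 1 has $(2K,2H,2H)$ examples at the three locations, and agent 2 has $(2H,2H,2K)$.

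By mixing the two labels at each location, agent 1 can have cost $2\langle w,z\rangle+\text{const}$ for any integer vector $w$ whose absolute values are bounded coordinatewise by $(K,H,H)$. We call $w$ its *type*. The same holds for agent 2 with $(H,H,K)$. An agent is *pure at $z$* if all its labels agree with the classifier $z$. A type has *favorite* $z$ if $z$ is its unique cost minimizer in $\mathcal Z$.

Consider an algorithm that is strategyproof in expectation and has finite ratio $\rho$.

**(Unanimity.)** If both agents have favorite $z$, the output is $z$ almost surely. This holds when both are pure, because then $\alpha=0$. Now change the two types one at a time. Each time, the changed agent could obtain $z$ by reporting its pure type, so it must also obtain $z$ when truthful.

**(Control.)** Let $f,g\in\mathcal Z$ differ only in coordinate 1, and let $w$ be a type of agent 1 with favorite $f$. We show that agent 2 has a report that brings the output close to $g$. For a random output $z$, put

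$$\phi=\Pr[z_1\ne g_1],\qquad\psi=\Pr[z_2\ne g_2]+\Pr[z_3\ne g_3].$$

Then $\phi+\psi$ is the expected Hamming distance from $g$. If agent 1 is pure at $f$, its expected cost is $2(K(1-\phi)+H\psi)$. Let $v$ be the type of agent 2 with expected cost $2(\phi+K\psi)+\text{const}$. We use subscripts $1,2,3$ for the profiles

$$(\text{pure }f,\ \text{pure }g),\qquad(\text{pure }f,\ v),\qquad(w,\ v).$$

Strategyproofness gives four inequalities.

- In profile 1, agent 1 can obtain $g$ by unanimity. Hence $\psi_1\le(K/H)\phi_1$.
- In profile 2, agent 2 can report pure $g$. Hence $\phi_2\le\phi_1+K\psi_1$.
- In profile 3, agent 2 can obtain $f$ by unanimity. Hence $\psi_3\le1/K$.
- In profile 2, agent 1 can report $w$. Hence $\phi_3\le\phi_2+(H/K)\psi_3$.

Profile 1 has $\alpha\le2K$ and expected cost at least $2H\phi_1$. So $\phi_1\le\rho K/H$, and

$$\phi_3+\psi_3\le\varepsilon:=\frac{\rho K}{H}\Big(1+\frac{K^2}{H}\Big)+\frac H{K^2}+\frac1K.$$

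The same statement holds with the two agents exchanged and coordinates 1 and 3 exchanged.

**(Conflict.)** Let agent 1 have type $w^\circ=(-2,-2,-1)$, whose favorite is $110$. Let agent 2 have type $v^\circ=(1,-1,1)$. Its cost is a constant plus twice the Hamming distance from its favorite $010$.

Apply the control statement with $f=110$ and $g=010$. Since agent 2 cannot gain by lying, the truthful output has expected distance at most $\varepsilon$ from $010$. Hence $\mathbb E\langle w^\circ,z\rangle\ge-2-2\varepsilon$.

Apply the exchanged statement with $f=010$ and $g=011$. It gives agent 1 a report for which $\mathbb E\langle w^\circ,z\rangle\le-3+2\varepsilon$. Strategyproofness therefore forces $\varepsilon\ge1/4$.

For (ii), take $J=\lfloor\sqrt{k/6}\rfloor\ge4$, $K=4J$, and $H=J^2$. Then $\varepsilon\le68\rho/J+1/8$, so $\rho\ge J/544$.

For (i), take $K=2$ and $H=\lfloor(k-4)/4\rfloor$. Almost every deterministic component makes no errors on the six unanimous pure profiles. It therefore satisfies unanimity and the four inequalities, with integer values of $\phi$ and $\psi$. In particular $\psi_3=0$, and $\phi_1=0$ implies $\phi_3=0$.

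If $\phi_1=0$ held in both applications of the control statement, the conflict argument would apply with $\varepsilon=0$, which is impossible. So almost every component makes at least $2H$ errors on one of two fixed profiles, each with $\alpha\le4$. On one of these profiles the expected cost is at least $H$. Hence $\rho\ge H/4\ge(k-7)/16$. ∎

#### A.2.2 Theorem 2

*Proof.* By Lemmas 3 and 4, the ratio is at most $17+115200(d+1)k\ln(2k)$. ∎

#### A.2.3 Theorem 3

*Proof.* Identify classifiers that agree on the data, and let there be $L$ distinct locations. Move the threshold of $h^*$ to the right. After it passes the last location, let it re-enter from the left with the opposite orientation. This gives a chain $h^*=h_0,h_1,\dots,h_L=-h^*$ that flips each location once. Moving left gives a second chain, and the two chains together contain every linear classifier.

Fix one chain. Let $r_s$ be the number of examples on which $h_s$ differs from $h^*$. Give rank $r_s$ to the examples flipped at step $s$. For an integer $q\ge0$, let

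$$\mathcal H_q=\{h_s:\ 2^q\le r_s<2^{q+1}\},$$

and let $b_q$ be the number of tampered examples with rank in $(2^{q-1},2^{q+1})$. Each rank lies in at most two of these intervals, so $\sum_qb_q\le2\alpha$.

Suppose that $\mathcal H_q\ne\emptyset$. Let $g$ be the last $h_s$ with $r_s\le2^{q-1}$, and let $g'$ be the first member of $\mathcal H_q$. Let $U$ be the set of owners of the examples on which $g$ and $g'$ differ. There are at least $2^{q-1}$ such examples, so $|U|\ge2^{q-1}/k$. Let $W$ be the set of owners of the $b_q$ tampered examples.

Take any $h\in\mathcal H_q$. The examples on which $h$ and $g$ differ have ranks in $(2^{q-1},2^{q+1})$, and $g$ agrees with $h^*$ on them. They include all examples on which $g$ and $g'$ differ. Hence every agent $i\notin W$ has $c_i(g)\le c_i(h)$, with strict inequality if $i\in U$.

If the earliest agent of $U\cup W$ is outside $W$, then $g$ is lexicographically better than every member of $\mathcal H_q$. Thus

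$$\Pr[\hat h\in\mathcal H_q]\le\frac{|W|}{|U\cup W|}\le\frac{kb_q}{2^{q-1}}.$$

Members of $\mathcal H_q$ have cost at most $\alpha+2^{q+1}$. The chain therefore contributes at most $\sum_q4kb_q\le8k\alpha$ to $\mathbb E\,c(\hat h)-\alpha$. Adding the two chains proves the theorem. ∎

#### A.2.4 Proposition 2

*Proof.* Consider an anchored run, and let $z\ge k$. If $Z>z$, then $2^{-q-2}R-M_q>z$ for some $q$. Taking $h\in G_1$, we obtain a pair $(h,q)$ with

$$\mu:=2^{-q}c(h)>4z\qquad\text{and}\qquad c_{I_{2^{-q}}}(h)<\mu/4.$$

For fixed $(h,q)$, the variable $c_{I_{2^{-q}}}(h)$ is a sum of independent terms in $[0,k]$ with mean $\mu$. By the Chernoff bound, it is below $\mu/4$ with probability at most $e^{-\mu/(4k)}$. Consequently

$$\Pr[Z>z]\le|\mathcal H|\sum_{s\ge0}e^{-2^sz/k}\le2|\mathcal H|e^{-z/k}.$$

Integration gives $\mathbb EZ\le k(\ln(2|\mathcal H|)+2)$, and Lemma 4 applies. There are at most $3^d+1$ conjunctions over $d$ variables. ∎

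#### A.2.5 Proposition 3

*Proof.* One agent holds the example $(0,-1)$. For each $i\in[4d]$, another agent holds $k$ copies of $(u_i,+1)$, where

$$u_i=(-1)^i(1,i,\dots,i^{d-1}).$$

The constant classifier $+1$ shows that $\alpha\le1$.

Let a classifier with normal vector $w$ label the origin negative. It then misclassifies each $u_i$ with $\langle w,u_i\rangle\le0$. Write $\langle w,u_i\rangle=(-1)^iP(i)$, where $P$ is a polynomial of degree less than $d$. If both indices of a pair $(2s-1,2s)$ give positive values, then $P$ changes sign between them. This happens for at most $d-1$ of the $2d$ pairs. So the classifier makes at least $(d+1)k$ errors.

Any $d$ of the vectors $u_i$ are linearly independent, so they can be separated from the origin. The output therefore labels the origin negative whenever its owner is among the first $d+1$ agents. This has probability $(d+1)/(4d+1)>1/4$. ∎

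#### A.2.6 Proposition 4

*Proof.* It suffices to treat $d=3$. We describe examples as strict affine inequalities in $(u,\eta)\in\mathbb R^2\times\mathbb R$. Homogenize each inequality to the form $\langle\theta,a\rangle>0$ in $\mathbb R^4$. After a generic rotation, every $a$ is a positive multiple of some $y\tilde x$. Each inequality then says that the example $(x,y)$ is classified correctly. By Section 3.1, we may assume that no inequality holds with equality.

Let $L=\lfloor k/2\rfloor\ge3$, and let $v_1,\dots,v_L$ be equally spaced unit vectors in the plane. Let $P$ be the open polygon with vertices $(1+\delta)v_s$. Choose $\delta>0$ so small that both of the following hold:

- the caps $\{u\in P:\langle u,v_s\rangle>1\}$ are pairwise disjoint;
- the points $u_s=(1+\delta/2)v_s$ satisfy $\langle u_s,v_r\rangle<1-\delta$ for $r\ne s$.

One agent, the attacker, holds the $2L$ inequalities

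$$\langle u,v_s\rangle>1\quad(s\in[L]),\qquad\eta<\ell\quad(\ell\in[L]).$$

Every other agent holds $k$ copies of a single inequality. Let $\Gamma$ be a large integer and put $n_\ell=\Gamma^{2(L-\ell)+1}$. For $s,\ell\in[L]$, the groups of agents are as follows.

| group | inequality | number of agents |
|---|---|---|
| wall (one per side of $P$) | the inequality of that side | $\Gamma n_1$ |
| floor $\ell$ | $\eta>\ell-1$ | $\Gamma n_\ell$ |
| guard $(s,\ell)$ | $\langle u,v_s\rangle<1+\delta(\eta-\ell)$ | $n_\ell$ |

The point $(0,L+\tfrac12)$ satisfies all these groups, so $\alpha\le2L$. Summing the homogenized wall inequalities shows that they force the homogenizing coordinate to be positive. Thus every classifier that satisfies them corresponds to a point $(u,\eta)$ with $u\in P$.

Fix $\ell$, and condition on the attacker arriving at a time in $J_\ell=[1/n_\ell,(\ln L)/n_\ell]$. Consider three events about the agents that arrive earlier.

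1. They include a member of every wall group and of floor $\ell$.
2. They include no member of a floor or guard with index above $\ell$.
3. For some $s$, they include no member of guard $(s,\ell)$.

As $\Gamma\to\infty$, the first two events have probability $1-o(1)$, uniformly over $J_\ell$. The $L$ guard groups of index $\ell$ are absent independently, each with probability at least $1/L-o(1)$. So the third event has probability at least $1-1/e-o(1)$. For large $\Gamma$, all three hold with probability at least $1/2$.

When they hold, the point $(u_s,\ell-\tfrac14)$ satisfies every earlier agent and costs the attacker $L+\ell-2$. The output $(u,\eta)$ therefore also satisfies every earlier agent, and it costs the attacker at most $L+\ell-2$.

The walls force at least $L-1$ of the attacker's cap inequalities to fail. Floor $\ell$ forces at least $\ell-1$ of its other inequalities to fail. Both counts must then be exact, so $u$ lies in some cap $r$ and $\eta<\ell$. This violates guard $(r,\ell)$ and causes at least $kn_\ell$ errors.

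For large $\Gamma$, the intervals $J_\ell$ are disjoint subsets of $[0,1]$. Hence

$$\mathbb E\,c(\hat h)\ge\sum_{\ell=1}^L\frac{\ln L-1}{n_\ell}\cdot\frac{kn_\ell}{2}=\frac{Lk(\ln L-1)}2 .$$

Since $\alpha\le2L$, the proposition follows. ∎
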